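# A Sharp Condition for Gaussian Universality in Semi-Supervised Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance of semi-supervised learning on large dimensional data has been computed under Gaussian noise, for centered kernel regularization (Mai & Couillet, 2018) and for the best possible classifier (Lelarge & Miolane, 2019). This article determines when the Gaussian answer is the true limit. We prove that the optimal error keeps its Gaussian value for every noise matrix whose Fisher information relative to the Gaussian law vanishes per entry. No independence or invariance is assumed. Up to an arbitrarily small smoothing, the condition is necessary and sufficient for the error and the mutual information to be Gaussian. For independent samples with dependent features, we obtain a critical number of samples per dimension. Below it, no graph-based method beats the Gaussian formula, whatever its kernel. Above it, graph-based methods do beat the formula on all sufficiently difficult tasks.

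## 1. Introduction

Semi-supervised learning classifies unlabelled points with the help of labelled ones. When the number $n$ of points and their dimension $p$ are comparable, its performance can be computed exactly. Mai & Couillet (2018; 2021) did so for centered kernel regularization, which keeps improving as unlabelled data are added. Lelarge & Miolane (2019) found the smallest error $R^*$ that any method can reach on a mixture of two isotropic Gaussians. Both computations assume Gaussian noise, although the methods are meant for data such as images.

The usual justification is universality: a given algorithm often performs on well concentrated data as it does on Gaussian data. This does not make $R^*$ a limit on performance, since another kernel or algorithm might exploit the structure that the Gaussian model ignores. Results on the optimal error, recalled in Subsection 2.4, require noise with independent entries or an exact symmetry.

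We give a criterion that requires neither. It involves one number, the Fisher information of the whole noise matrix relative to the Gaussian law. When this number is $o(np)$, the optimal error tends to $R^*$. Applied to the information contained in pairwise inner products, the criterion identifies the range of sample sizes over which the Gaussian theory of graph-based learning is valid.

Section 2 sets up the problem and reviews earlier work. Section 3 presents an algorithm attaining $R^*$ and the idea behind the matching lower bound. The results are stated in Section 4 and proved in the supplementary material.

## 2. Background

### 2.1. Problem setup

The data are the columns $x_1,\dots,x_n$ of
$$X=\mu y^{\mathsf T}+Z\in\mathbb R^{p\times n}.$$
The class vector $y$ is uniform on $\{\pm1\}^n$, the class mean is $\mu\sim\mathcal N(0,\frac\lambda pI_p)$, and $y,\mu,Z$ are independent. The learner knows these laws and the first $n_l$ labels, denoted $y_l$. As $p\to\infty$,
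$$n/p\to\alpha\in(0,\infty),\qquad n_l/n\to\eta\in(0,1),$$
with $\lambda>0$ fixed. Let $R(Z)$ be the smallest expected fraction of misclassified unlabelled points.

We write $\|\cdot\|$ for Euclidean and Frobenius norms, $G$ for a standard Gaussian matrix, and $\Phi$ for the Gaussian distribution function. If $Z$ has density $e^{\varphi}$ with respect to the standard Gaussian law, with $\varphi$ continuously differentiable, its relative entropy and relative Fisher information are
$$D(Z)=\mathbb E\varphi(Z),\qquad J(Z)=\mathbb E\|\nabla\varphi(Z)\|^2 .$$
For any $Z$, let $W_2(Z)^2=\inf\mathbb E\|Z-G\|^2$, the infimum running over couplings. The Talagrand and logarithmic Sobolev inequalities (Bakry et al., 2014) state that
$$W_2(Z)^2\le 2D(Z)\le J(Z).\tag{1}$$

### 2.2. Graph-based methods

We call a classifier *graph-based* if it depends only on $X^{\mathsf T}X$, $y_l$ and independent randomness. This covers every method run on affinities built from distances or inner products, including Laplacian, centered, iterated and nearest neighbour methods. Let $R_{\rm gr}(Z)$ be the smallest error of such a classifier.

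Let $O$ be an independent Haar orthogonal $p\times p$ matrix. Given $X^{\mathsf T}X$, the matrix $OX$ is uniform on its orbit, so the two carry the same information on $y$. Also $O\mu$ has the law of $\mu$ and is independent of $(O,y,Z)$. Hence
$$R_{\rm gr}(Z)=R(OZ).\tag{2}$$
Even if $Z$ has independent entries, $OZ$ is in general dependent across both features and samples.

### 2.3. The Gaussian limit

For $g\sim\mathcal N(0,1)$, set
$$F(r)=\mathbb E\tanh(r+\sqrt r g),\qquad Q(r)=\eta+(1-\eta)F(r),\qquad S(q)=\frac{\lambda^2\alpha q}{1+\lambda\alpha q}.$$
The function $F$ is increasing and concave (Deshpande et al., 2017). Thus $S\circ Q$ is increasing, concave, bounded and positive at zero, and has a unique fixed point $r^*$. Put
$$q^*=Q(r^*),\qquad R^*=\Phi(-\sqrt{r^*}).$$
This is the optimal error found by Lelarge & Miolane (2019) for Gaussian noise, with $\mu$ uniform on a sphere.

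### 2.4. Universality results

Universality is established for specific statistics and algorithms (Seddik et al., 2020; Montanari & Saeed, 2022). It can fail when the informative directions are non-Gaussian (Mai & Liao, 2024).

For optimal estimation, the closest result is *channel universality* (Lesieur et al., 2015; Krzakala et al., 2016): noise with independent entries acts only through its Fisher information. Rotationally invariant noise is studied by Barbier et al. (2024b) and Chen et al. (2026). We know of no earlier result on the optimal error under unstructured dependence.

For Gram matrices, Bubeck & Ganguly (2018) prove an entropic limit theorem when $p\gg n^3$, up to logarithms. In the related problem of extensive-rank matrix denoising, Barbier et al. (2024a) give numerical evidence of a transition between a universal and a non-universal phase.

## 3. Algorithm and motivation

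### 3.1. Trimmed message passing

The algorithm is the standard Bayesian approximate message passing iteration (see Feng et al., 2022), applied after very large singular values are removed.

**Algorithm 1** Trimmed message passing

1. **Input:** $X$, $y_l$, parameters $\lambda,\alpha,\eta$, number of steps $T$.
2. Let $M=2(\sqrt\lambda+3+\alpha^{-1/2})$. Obtain $\hat A$ from $X/\sqrt n$ by setting its singular values above $M$ to zero.
3. Let $m^0$ be $y_l$ padded with zeros, $w^{-1}=0$ and $q_0=\eta$.
4. For $t=0,\dots,T-1$, set $c_t=\lambda\alpha/(1+\lambda\alpha q_t)$, $r_t=S(q_t)$, $q_{t+1}=Q(r_t)$ and
$$w^t=c_t\big(\hat Am^t/\sqrt n-(1-q_t)w^{t-1}\big),\qquad h^t=\sqrt n\hat A^{\mathsf T}w^t-(c_t/\alpha)m^t.$$
Let $m^{t+1}$ equal $y_l$ on labelled points and $\tanh(h^t)$ on unlabelled ones.
5. **Output:** the signs of $m^T$.

The scores depend on $\hat A$ only through $\hat A^{\mathsf T}\hat A$, so the algorithm is graph-based. It does not use the law of $Z$.

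### 3.2. Motivation

The difficulty is to show that nothing does better. The labels carry $n$ bits, while the noise may differ from a Gaussian matrix by almost $n^2$ bits. Comparing the two laws in total variation is therefore useless. A coupling transfers the behaviour of stable algorithms, but the optimal classifier need not be stable.

For example, round a Gaussian matrix to a very fine lattice $\epsilon\mathbb Z^{p\times n}$. This barely moves it, yet the columns of $X$ modulo $\epsilon$ are $\pm\mu$ and reveal all the labels.

We instead compare the two posterior laws through their Gibbs samplers, started at the true $(\mu,y)$. A small Fisher information makes the samplers agree for any fixed number of steps. We then prove that the Gaussian sampler forgets its starting point, apart from an overlap of at most $q^*$. The other sampler is stationary for the true posterior, so it preserves its correlation with every estimator. That correlation is thus bounded by the Gaussian value.

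The first step is in the spirit of the locally stationary distributions of Liu et al. (2024). The second is a dynamical form of the cavity method. The link between equilibrium dynamics and cavity fixed points is familiar in statistical physics (Montanari & Semerjian, 2006; Zdeborová & Krzakala, 2016).

## 4. Theoretical support

### 4.1. Main results

**Theorem 1 (Universality under arbitrary dependence).** *If $J(Z)=o(np)$, then $R(Z)\to R^*$ for all $\alpha,\lambda,\eta$. Moreover, the iterates of Algorithm 1 satisfy*
$$\lim_{T\to\infty}\limsup_{p\to\infty}\frac1n\mathbb E\big\|\mathbb E[y\mid X,y_l]-m^T\big\|^2=0,$$
*and its classification error tends to $R^*$ in the same order of limits.*

Smoothing removes artefacts such as the lattice above, and turns the hypothesis into an exact characterization.

**Theorem 2 (Necessary and sufficient condition).** *Let $Z_0$ be any random matrix with $\mathbb E\|Z_0\|^2=(1+o(1))np$. Let $Z=\sqrt{1-\sigma^2}Z_0+\sigma G$, with $G$ independent of $Z_0$. The following are equivalent.*

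*(i) $W_2(Z_0)^2=o(np)$.*

*(ii) For all $\sigma\in(0,1)$ and all $\lambda,\eta$, the optimal error and the mutual information have their Gaussian limits:*
$$R(Z)\to R^*,\qquad \tfrac1pI(\mu;X\mid y)\to\tfrac12\log(1+\lambda\alpha).$$

**Remark 1 (Scope of the condition).** Condition (i) holds for a Gaussian matrix plus any perturbation of energy $o(np)$, even one computed from that matrix. This allows a growing number of outlying spikes, of unbounded size. By Talagrand's inequality, it also holds for a Gaussian matrix conditioned on any event of probability $e^{-o(np)}$.

**Conclusion 1 (What the Gaussian formula requires).** *The formula $R^*$ requires no independence. After smoothing, it suffices that the noise can be made Gaussian by a vanishing mean square change per entry.*

### 4.2. Asymptotic performance on graphs

We now consider independent samples, whose law may be far from Gaussian.

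**Assumption 1.** *The columns of $Z$ are independent copies of $z=u+\sigma g$. Here $\sigma\in(0,1)$ is fixed, $g\sim\mathcal N(0,I_p)$ is independent of $u$, $\mathbb Ez=0$ and $\mathbb Ezz^{\mathsf T}=I_p$.*

The law of $u$ is otherwise arbitrary. With $j_p(0)=0$, define
$$j_p(n)=\frac{J(OZ)}{np},\qquad \alpha_c=\sup\{\alpha\ge0:\ j_p(\lfloor\alpha p\rfloor)\to0\}.$$

**Theorem 3 (Critical sample ratio).** *Let Assumption 1 hold.*

*(a) If $\alpha<\alpha_c$, then $R_{\rm gr}(Z)\to R^*$ for all $\lambda,\eta$, and Algorithm 1 attains this limit.*

*(b) If $\alpha>\alpha_c$, then for every $\eta$ there is $\lambda_0>0$ such that $\liminf_p R_{\rm gr}(Z)<R^*$ for all $\lambda<\lambda_0$.*

*(c) If $\limsup_p J(z)/p>0$, the conclusion of (b) holds for $R(Z)$ at every $\alpha$.*

Both regimes occur.

**Proposition 1 (Nontrivial transition).** *Under Assumption 1, $\alpha_c<\infty$ whenever $\limsup_pD(z)/p>0$. If $u$ is the image of a standard Gaussian vector under an $L$-Lipschitz map, with $L$ fixed, then*
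$$\alpha_c\ge\Big[1+\big(1+\sqrt2(1+2L^2/\sigma^2)\big)^2\Big]^{-1}.$$

For instance, $0<\alpha_c<\infty$ when $u$ is uniform on a cube.

**Remark 2 (Meaning of $\alpha_c$).** Write $Z=U+\sigma G$. By Tweedie's formula, $\sigma^4j_p(n)$ is the mean square gain per entry of the best estimator of $OU$ from $OZ$ over linear shrinkage. So $\alpha_c$ is the ratio at which the geometry of the noise first permits nonlinear denoising. It does not depend on $\lambda$ or $\eta$, and it counts labelled and unlabelled points alike.

**Conclusion 2 (Range of the Gaussian theory).** *Below $\alpha_c$, no kernel improves on $R^*$, even when methods that see the coordinates do. Above $\alpha_c$, the graph contains usable non-Gaussian information.*

## 5. Conclusion

The Gaussian limits of semi-supervised learning extend to arbitrarily dependent noise under a single condition, which is sharp after smoothing. For graph-based methods on independent samples, this condition is a threshold on the number of samples per dimension.

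We have characterized $\alpha_c$ and bounded it, but have not computed it. Above it, we prove an improvement only for small $\lambda$, and the exact optimal error remains open. So do the cases of unbalanced classes and of more than two classes.

---

# Supplementary material

Constants $C$ do not depend on $p$. We write $v\approx v'$ when $\|v-v'\|\to0$ in probability, and $s_\epsilon(x)=\max(-1,\min(1,x/\epsilon))$.

## 1 Proof of Theorem 1

By (1), we can write $Z=G+\Delta$, with $\mathbb E\|\Delta\|^2=o(p^2)$ and $(G,\Delta)$ independent of $(\mu,y)$. Set
$$a=y/\sqrt n,\qquad A=X/\sqrt n,\qquad A_\circ=\mu a^{\mathsf T}+G/\sqrt n .$$
The events $\mathcal E=\{\|G\|_{\rm op}\le(2+\alpha^{-1/2})\sqrt n\}$ and $\{\|A_\circ\|_{\rm op}\le M/2\}$ have probability tending to one.

### 1.1 Spread vectors

Call a random vector $v$ *spread* if $\mathbb E[vv^{\mathsf T}\mid G,\Delta]\preceq(C/p)I$ on $\mathcal E$. Both $\mu$ and $a$ are spread.

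**Lemma 1.** *If $v\in\mathbb R^n$ is spread, then $Av\approx\hat Av\approx A_\circ v$. The same holds for the transposes and spread vectors of $\mathbb R^p$.*

*Proof.* Let $\mathbf A,\mathbf A_\circ,\mathbf G,\mathbf D$ be the symmetric dilations $\begin{pmatrix}0&B\\B^{\mathsf T}&0\end{pmatrix}$ of $B=A,A_\circ,G/\sqrt n,\Delta/\sqrt n$. View all vectors in $\mathbb R^{p+n}$.

If $v$ is spread, so is $\mathbf Gv$. Also $\mathbf Dv\approx0$, since its conditional mean square is at most $C\|\Delta\|^2/(np)$.

For fixed $k$, the vector $v_k=\mathbf A_\circ^kv$ is a linear combination, with tight coefficients, of $\mathbf G^jv,\mathbf G^j\mu,\mathbf G^ja$ for $j\le k$. Hence $\mathbf Av_k\approx v_{k+1}$. The case $k=0$ gives $Av\approx A_\circ v$.

Let $\Pi$ project on the eigenvalues of $\mathbf A$ of modulus above $M$. Then
$$\|\Pi v_k\|\le\|\Pi\mathbf Av_k\|/M=\|\Pi v_{k+1}\|/M+o_P(1).$$
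Iterating gives $\|\Pi v_1\|\le2^{-k}M\|v\|+o_P(1)$ for every $k$. Thus $\Pi\mathbf Av\approx0$, and $\Pi\mathbf A$ is the dilation of $A-\hat A$. ∎

### 1.2 The Gibbs sampler

Start from $(\mu^0,y^0)=(\mu,y)$. Draw $\mu^t$ from the conditional law of $\mu$ given $X$ and $y=y^{t-1}$. Then draw $y^t$ from the conditional law of $y$ given $X$, $y_l$ and $\mu=\mu^t$. Write $a^t=y^t/\sqrt n$.

The sampler is *stationary*: jointly with $(X,y_l)$, both $(\mu^t,y^{t-1})$ and $(\mu^t,y^t)$ have the law of $(\mu,y)$.

For Gaussian noise, with $c=n\lambda/(p+n\lambda)$, the updates are
$$\mu^t=cAa^{t-1}+\sqrt{c/n}\,\xi^t,\tag{3}$$
$$y_i^t=\operatorname{sign}\big(\tanh(\sqrt n[A^{\mathsf T}\mu^t]_i)-\omega_i^t\big),\qquad i>n_l.\tag{4}$$
The innovations $\xi^t\sim\mathcal N(0,I_p)$ and $\omega^t_i\sim{\rm Unif}[-1,1]$ are independent.

**Lemma 2.** *The sampler for the noise $Z$ can be built together with such innovations, each independent of everything drawn earlier, including $(G,\Delta)$. It can be arranged that (3) holds up to $\approx$, and that (4) fails on $o(n)$ coordinates in expectation.*

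*Proof.* By stationarity it suffices to compare the updates at $(\mu,y)$. Let $\Gamma=\nabla\varphi(Z)$, which is independent of $(\mu,y)$.

The law of $\mu$ given $(y,X)$ is the Gaussian law (3), tilted by $e^{\varphi(X-\mu y^{\mathsf T})}$. Its mean relative Fisher information is $\mathbb E\|\Gamma y\|^2=J(Z)$. Rescaling (1), the mean squared Wasserstein distance between the two laws is at most $(c/n)^2J(Z)\to0$. We use an optimal coupling.

Next fix an unlabelled $i$ and let $e=\mu e_i^{\mathsf T}/\|\mu\|$. Condition on $\mu$, on $y_{-i}$, and on the component of $Z$ orthogonal to $e$. The only remaining information in $X$ is
$$\langle X,e\rangle=y_i\|\mu\|+\langle Z,e\rangle .$$
The conditional law of $\langle Z,e\rangle$ has mean relative Fisher information $\mathbb E\langle\Gamma,e\rangle^2$. These numbers sum over $i$ to at most $J(Z)/p=o(n)$. By (1) and Pinsker's inequality, the total variation distance of this law from $\mathcal N(0,1)$ tends to zero on average over $i$.

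Posterior probabilities change in $L^1$ by at most a constant times this distance. Therefore
$$\sum_{i>n_l}\mathbb E\big|\mathbb E[y_i\mid\mu,y_{-i},X]-\tanh\langle x_i,\mu\rangle\big|=o(n).$$
By Jensen's inequality the same holds with $y_{<i}$ in place of $y_{-i}$. Generate the coordinates of $y^t$ in order, comparing each conditional mean with $\omega^t_i$. The last display bounds the expected number of disagreements with (4). ∎

Let $(\mu_\circ^t,a_\circ^t)$ be the Gaussian sampler (3)–(4) run on $A_\circ$, with the same starting point and innovations.

**Lemma 3.** *For fixed $t$, $a^t\approx a_\circ^t$. Moreover, the covariance matrices of $\mu_\circ^t$ and $a_\circ^t$ given $(\mu,y,G)$ tend to zero in Frobenius norm, in probability.*

*Proof.* We compare both samplers with a Lipschitz scheme. Write $y=\operatorname{sign}(\omega^0)$ with $\omega^0$ uniform on $[-1,1]^n$, and write every $\omega_i^t$ as $2\Phi(\zeta^t_i)-1$. Let $P$ be the projection on the ball of radius $\sqrt\lambda+1$. Set
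$$\tilde\mu^0=P\mu,\qquad\tilde a^0=s_\epsilon(\omega^0)/\sqrt n,\qquad\tilde A=\tilde\mu^0(\tilde a^0)^{\mathsf T}+G/\sqrt n.$$
Define $(\tilde\mu^t,\tilde a^t)$ by (3)–(4) on $\tilde A$, applying $P$ after (3) and using $s_\epsilon$ in place of the sign. Labelled coordinates stay fixed.

On $\mathcal E$, these iterates are $C_{\epsilon,t}/\sqrt p$-Lipschitz functions of the standard Gaussian vector $(\sqrt{p/\lambda}\,\mu,\zeta^0,\xi^1,\zeta^1,\dots)$. They are odd functions of it, because $\tilde A$ is even. The Gaussian Poincaré inequality shows that they are spread.

Write $v\sim\tilde v$ if $\lim_{\epsilon\to0}\limsup_p\mathbb E\min(1,\|v-\tilde v\|)=0$. We prove by induction that $\mu^t\sim\tilde\mu^t$ and $a^t\sim\tilde a^t$. This is clear for $t=0$, and gives $A_\circ\sim\tilde A$.

Lemma 1 gives $(A-\hat A)a\approx0$ and $(A-\hat A)^{\mathsf T}\mu\approx0$. Since $A-\hat A$ is a function of $X$, stationarity extends this to every $a^t$ and $\mu^t$. Hence
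$$Aa^{t-1}-\tilde A\tilde a^{t-1}\approx\hat A(a^{t-1}-\tilde a^{t-1})+(\hat A-A_\circ)\tilde a^{t-1}+(A_\circ-\tilde A)\tilde a^{t-1}.$$
All three terms are $\sim0$: the first because $\|\hat A\|_{\rm op}\le M$, the second by Lemma 1, and the third because $A_\circ\sim\tilde A$. As $\|\mu^t\|^2\to\lambda$ and $P$ is a contraction, Lemma 2 gives $\mu^t\sim\tilde\mu^t$.

The same decomposition gives $A^{\mathsf T}\mu^t\sim\tilde A^{\mathsf T}\tilde\mu^t$. Given the past, the expected fraction of coordinates on which (4) and its Lipschitz version differ is at most $\epsilon+\|A^{\mathsf T}\mu^t-\tilde A^{\mathsf T}\tilde\mu^t\|$. Thus $a^t\sim\tilde a^t$.

The argument applies equally with $\Delta=0$, so $a^t\approx a^t_\circ$.

Finally, let $v$ be $\mu^t_\circ$ or $a^t_\circ$, with Lipschitz version $\tilde v$. The Poincaré inequality in the innovations alone gives, on $\mathcal E$,
$$\|\operatorname{Cov}(v\mid\mu,y,G)\|_{\rm op}\le C_{\epsilon,t}/p+2\mathbb E\big[\|v-\tilde v\|^2\mid\mu,\omega^0,G\big].$$
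Since $\|v\|$ has bounded fourth moment, letting $p\to\infty$ and then $\epsilon\to0$ shows that the left side tends to zero. The trace is tight, so the Frobenius norm tends to zero too. ∎

### 1.3 The Gaussian sampler forgets its starting point

We need a standard second moment estimate.

**Lemma 4.** *Let $v$ have mean $w$ and covariance $\Sigma$, and let $g$ be an independent standard Gaussian vector. For every $K>0$, the densities of $v+g$ and $w+g$ differ in $L^1$ by at most $2\operatorname{tr}\Sigma/K^2+(e^{K^2}\|\Sigma\|)^{1/2}$.*

*Proof.* Take $w=0$. The event $\|v\|>K$ has probability at most $\operatorname{tr}\Sigma/K^2$. The remaining part of the likelihood ratio is $\mathbb E_v[e^{\langle v,g\rangle-\|v\|^2/2}1_{\|v\|\le K}]$, with mean $\mathbb P(\|v\|\le K)$. For an independent copy $v'$, its variance is
$$\mathbb E\big[(e^{\langle v,v'\rangle}-1)1_{\|v\|,\|v'\|\le K}\big]\le e^{K^2}\mathbb E|\langle v,v'\rangle|\le e^{K^2}\|\Sigma\|.\qquad∎$$

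**Lemma 5.** *Consider Gaussian models with $n/p\to\alpha$, $n_l/n\to\eta$ and $\lambda_p\to\lambda$, and any times $t=t_p\to\infty$. Then*
$$\limsup_p\mathbb E\big\|\mathbb E[a^t\mid\mu,y,X]\big\|^2\le q^*.$$

*Proof.* Let $\bar q$ be the supremum of the left side over all such sequences of models and times. Define $\bar r$ likewise, with $\mu^t$ in place of $a^t$. We prove
$$\bar q\le Q(\bar r),\qquad\bar r\le S(\bar q).\tag{5}$$
By concavity of $S\circ Q$, this forces $\bar r\le r^*$ and then $\bar q\le q^*$.

*Step 1: one coordinate.* Let $\theta$ be an unlabelled $y_i$, or a normalized coordinate $\sqrt{p/\lambda_p}\,\mu_j$. Let $\theta^t$ be its value at time $t$, and $f=\mathbb E[\theta^t\mid\mu,y,X]$. Note that $\mathbb Ef^4\le3$.

Let $P_y$ and $P_\mu$ be the conditional expectations given $(y,X)$ and $(\mu,X,y_l)$. The operator $\mathcal T=P_yP_\mu P_y$ is self-adjoint on $L^2$, with spectrum in $[0,1]$. We have $f=\mathcal T^kP_y\theta$, with $k=t$ in the first case and $k=t-1$ in the second. The spectral theorem gives
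$$\mathbb E(f-P_\mu f)^2=\mathbb E[f(1-\mathcal T)f]\le\frac1{2k+1}\to0.\tag{6}$$
It also gives $\mathbb E\theta f\ge\mathbb Ef^2$, whence
$$\mathbb Ef^2\le1-\mathbb E(\theta-f)^2.\tag{7}$$

*Step 2: removing the coordinate.* Let $x$ be the column $i$, or the row $j$, of $X$. Then $x=\theta V+g$, with $V=\mu$ in the first case and $V=\sqrt{\lambda_pn/p}\,a$ in the second.

Deleting $\theta$ and $x$ leaves a Gaussian model with the same limiting parameters. Denote its data by $\mathcal D'$ and its state by $(\mu',y')$. The state determines $V$, and $(\theta,g)$ is independent of this reduced model. Suppressing $\mathcal D'$, write
$$f=f_1(\theta,x,y'),\qquad P_\mu f=f_2(\theta,x,\mu').$$
*One of these two functions does not depend on $\theta$*: it is $f_2$ in the first case and $f_1$ in the second.

Run the sampler of the reduced model for a fixed number $s$ of steps, independently of $(\theta,g)$. Let $V^s$ be the final value of $V$. Consider the law $\mathbb P_0$ under which $x=g$, and the law $\mathbb P_s$ under which $x=\theta V^s+g$. Their log-likelihood ratio is $\theta\langle x,V^s\rangle-\theta^2\|V^s\|^2/2$. It is tight under both laws, so they are mutually contiguous.

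Under $\mathbb P_s$, the final state and $(\theta,x,\mathcal D')$ have the law of the full model. By (6) and contiguity, $f_1-f_2$ at the final state tends to zero in $\mathbb P_0$-probability. Under $\mathbb P_0$, stationarity gives the same conclusion for each consecutive pair along the trajectory:
$$f_1(\theta,x,y'^s)\approx f_2(\theta,x,\mu'^s)\approx f_1(\theta,x,y'^{s-1})\approx\dots\approx f_1(\theta,x,y'^0)\approx f_2(\theta,x,\mu'^0).$$
By contiguity this chain also holds under $\mathbb P_s$. Thus $f\approx\hat f$, where $\hat f$ depends only on $x$ and on $\mathcal I=(\mu'^0,y'^0,\mathcal D')$.

*Step 3: a scalar channel.* Let $w=\mathbb E[V^s\mid\mathcal I]$. Lemma 3 applies to the reduced model, since its proof is unchanged when $\lambda_p\to\lambda$. By Lemma 4, replacing $x$ with $\theta w+g$ then changes the law of $(\theta,x,\mathcal I)$ by $o(1)$ in total variation.

In that channel, every estimator of $\theta$ has mean square error at least $1-\mathbb E\psi(\|w\|^2)$. Here $\psi=F$ in the first case and $\psi(r)=r/(1+r)$ in the second. Apply this bound to $\hat f$ clipped at a fixed level, then remove the clipping using $\mathbb Ef^4\le3$. By (7) and concavity of $\psi$,
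$$\mathbb Ef^2\le\psi(\mathbb E\|w\|^2)+o(1).$$

This holds for each fixed $s$, hence for some $s_p\to\infty$. For that choice, $\limsup\mathbb E\|w\|^2$ is at most $\bar r$ in the first case and $\lambda\alpha\bar q$ in the second. Summing over the exchangeable coordinates gives (5), the labelled ones contributing $\eta$. ∎

### 1.4 End of the proof

Let $m^*=\mathbb E[y\mid X,y_l]$. Stationarity, Lemma 3 and the independence of the innovations give, for fixed $t$,
$$\frac1n\mathbb E\|m^*\|^2=\mathbb E\Big\langle\frac{m^*}{\sqrt n},a^t\Big\rangle=\mathbb E\Big\langle\frac{m^*}{\sqrt n},\mathbb E[a_\circ^t\mid\mu,y,G]\Big\rangle+o(1).$$
The same holds for some $t_p\to\infty$. Lemma 5 and the Cauchy–Schwarz inequality yield
$$\limsup_p\mathbb E\|m^*\|^2/n\le q^*.\tag{8}$$

For Gaussian noise, $\hat A=A_\circ$ with high probability. State evolution (Javanmard & Montanari, 2013; Feng et al., 2022) then states that, for fixed $t$, the empirical law of $(y_i,h_i^t)_{i>n_l}$ converges in probability to that of $(y_1,r_ty_1+\sqrt{r_t}g)$, with $g\sim\mathcal N(0,1)$ independent of $y_1$.

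This transfers to $Z$. Run Algorithm 1 on $\tilde A$, with labels $s_\epsilon(\omega^0_i)$. On $\mathcal E$, its iterates $w^t$ and $m^t/\sqrt n$ are bounded, odd and $C_{\epsilon,t}/\sqrt p$-Lipschitz in the Gaussian inputs, hence spread. The three-term decomposition in Lemma 3 shows by induction that they approximate the iterates for both $Z$ and $G$.

Consequently $\mathbb E\|y-m^T\|^2/n\to1-q_T$, and the error of Algorithm 1 tends to $\Phi(-\sqrt{r_{T-1}})$. By orthogonality and (8),
$$\limsup_p\mathbb E\|m^*-m^T\|^2/n\le q^*-q_T.$$
As $T\to\infty$, $q_T\uparrow q^*$ and $r_T\uparrow r^*$. Finally, $1-2R(Z)$ is the average of $\mathbb E|m_i^*|$ over unlabelled points. It therefore tends to $\mathbb E|\tanh(r^*+\sqrt{r^*}g)|=1-2R^*$. ∎

## 2 Proof of Theorem 2

*(i) implies (ii).* The matrix $Z$ is the Ornstein–Uhlenbeck evolution $Z_t$ of $Z_0$ at a fixed time $t>0$. Convexity of relative entropy along an optimal coupling gives $D(Z_{t/2})\le CW_2(Z_0)^2$. Along the flow, $\frac d{dt}D=-J$ and $J$ decreases. Hence $J(Z)\le2D(Z_{t/2})/t=o(np)$, and Theorem 1 applies.

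Let $\pi$ be the Gaussian conditional law (3) of $\mu$ given $(y,X)$, and $\pi_0$ the prior. Then $I(\mu;X\mid y)$ is the sum of $\mathbb E\log(d\pi/d\pi_0)(\mu)$ and the mean relative entropy of the true conditional law with respect to $\pi$. The first term depends on $Z$ only through $\mathbb E\|Z\|^2$, and equals $\frac p2\log(1+\lambda\alpha)+o(p)$. As in Lemma 2, the second is at most $J(Z)/n=o(p)$.

*(ii) implies (i).* Suppose that $W_2(Z_0)^2\ge\kappa np$ along a subsequence, with $\kappa>0$. For small $\sigma$, the triangle inequality and (1) give $D(Z)\ge\kappa np/4$. Writing $H$ for differential entropy, the entropy power $e^{2H(Z)/(np)}/(2\pi e)$ is then at most $e^{-\kappa/2}+o(1)$.

Take $k=Kn$ independent copies $(\mu_{(i)},y_{(i)})$ of $(\mu,y)$. Add the matrices $\mu_{(i)}y_{(i)}^{\mathsf T}$ to $Z$ one at a time. By data processing, each raises the entropy given the $y_{(i)}$ by at most $I(\mu;X\mid y)$.

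Given the $y_{(i)}$, their sum has independent Gaussian rows of covariance $\frac\lambda p\sum_i y_{(i)}y_{(i)}^{\mathsf T}$. For large $K$, its smallest eigenvalue exceeds $\lambda\alpha K(1-3/\sqrt K)$ with high probability (Bai & Yin, 1993). The entropy power inequality gives, along the subsequence,
$$\liminf\frac{I(\mu;X\mid y)}p\ge\frac1{2K}\log\Big(1+\lambda\alpha K(1-3/\sqrt K)e^{\kappa/2}\Big).$$
For $K$ large and then $\lambda$ small, this exceeds $\lambda\alpha/2$, contradicting (ii). ∎

## 3 Proof of Theorem 3

Write $Z=U+\sigma G$ and $N=OZ$. Tweedie's formula and exchangeability give
$$j_p(n)=\tfrac1p\mathbb E\big\|\mathbb E[O(g_1/\sigma-z_1)\mid Oz_1,\dots,Oz_n]\big\|^2.\tag{9}$$
Thus $j_p$ is nondecreasing, and (a) follows from (2) and Theorem 1.

For (b), choose $\alpha'\in(\alpha_c,\alpha)$. Pass to a subsequence on which $j_p(\lfloor\alpha'p\rfloor)$ stays bounded away from zero. By exchangeability it suffices to classify one unlabelled point, whose index we write as $0$.

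*Step 1: a statistic of the noise.* For labelled $b$, let
$$t_b=\frac{\mathbb E[\langle g_0,g_b\rangle\mid N]}{\sigma^2p},$$
and let $t_b=0$ otherwise. The vector $t$ is a function of $Z^{\mathsf T}Z$. We claim that, for some $\kappa>0$,
$$\liminf\mathbb E\|t\|\ge(1+\kappa)\sqrt{\alpha\eta}.\tag{10}$$

Choose a set $B$ of labelled points with $|B|/p\to\frac12\min(\alpha-\alpha',\alpha\eta)$. Put
$$v=\mathbb E[O(g_0/\sigma-z_0)\mid Oz_i,\ i\notin B].$$
By (9), $\mathbb E\|v\|^2/p$ is bounded above and away from zero. Also
$$\mathbb E\langle v,Oz_0\rangle=\mathbb E\langle g_0/\sigma-z_0,z_0\rangle=0,\qquad\mathbb E\langle v,Og_0/\sigma\rangle=\mathbb E\|v\|^2.$$

Set $\tau=t\sqrt{p/n_l}$ and, for labelled $b$,
$$k_b=\langle Oz_0+\epsilon1_{b\in B}\,v,\ Oz_b\rangle/\sqrt{n_lp}.$$
Independence and isotropy give $\mathbb E\|k\|^2=1+O(\epsilon^2)$. Since $k$ is a function of $N$, we have $\langle\tau,k\rangle=\mathbb E[Y_0+\epsilon Y_1\mid N]$, where
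$$Y_0=\sum_{b\text{ labelled}}\frac{\langle g_0,g_b\rangle\langle z_0,z_b\rangle}{\sigma^2n_lp},\qquad Y_1=\sum_{b\in B}\frac{\langle g_0,g_b\rangle\langle O^{\mathsf T}v,z_b\rangle}{\sigma^2n_lp}.$$

The terms of $Y_0$ are independent given $(g_0,z_0)$, and those of $Y_1$ given $(g_0,O^{\mathsf T}v)$. For fixed $g_0$ and $w$, the variable $\langle g_0,g_b\rangle\langle w,z_b\rangle$ has mean $\sigma\langle g_0,w\rangle$ and second moment at most $3\|g_0\|^2\|w\|^2$. Moreover $\mathbb E\|g_0\|^2(\|z_0\|^2+\|v\|^2)=O(p^2)$, because $v+Oz_0$ is a conditional expectation of $Og_0/\sigma$. It follows that
$$Y_0\to1\text{ in }L^2,\qquad\mathbb EY_1^2=O(1),\qquad\mathbb EY_1=\frac{|B|}{n_l}\frac{\mathbb E\|v\|^2}p.$$

With $x=\langle\tau,k\rangle$, the arithmetic–geometric mean inequality gives
$$\|\tau\|+\tfrac12\|k\|^2\ge\tfrac32|x|^{2/3}\ge\tfrac32+(x-1)-C(x-1)^2.$$
Hence $\mathbb E\|\tau\|\ge1+\epsilon\mathbb EY_1-C\epsilon^2-o(1)$. A small fixed $\epsilon$ proves (10).

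Let $y'$ be an independent uniform sign vector. Since $\sum_b\mathbb Et_b^4=O(1/p)$, we have $\mathbb E\max_b|t_b|\to0$. The Berry–Esseen bound in Wasserstein distance then gives
$$\mathbb E|\langle t,y'\rangle|=\sqrt{2/\pi}\,\mathbb E\|t\|+o(1).\tag{11}$$

*Step 2: the classifier.* Now evaluate the function $t$ at $X^{\mathsf T}X$. Output a random sign with mean $s_\delta(\langle t,y\rangle)$, for a fixed $\delta>0$. This rule is graph-based. If its error is $\varrho$, then
$$1-2\varrho=\mathbb E[y_0s_\delta(\langle t,y\rangle)].$$

Let $\Xi=X-U=\mu y^{\mathsf T}+\sigma G$, with columns $\xi_b$. Below, $\lambda$ is small and $C$ does not depend on it. Computing the second moment of the likelihood ratio of $\Xi$ to $\sigma G$ gives
$$1+\chi^2=\mathbb E\Big(1-\frac{\lambda^2\langle y,y'\rangle^2}{\sigma^4p^2}\Big)^{-p/2}\le\Big(1-\frac{2\lambda^2n}{\sigma^4p}\Big)^{-1/2}.$$
So $(U,\Xi)$ and $(U,\sigma G)$ are within $C\lambda$ in total variation.

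Condition on $(U,\Xi)$, which fixes $t$. Work on the event $\|\Xi\|_{\rm op}\le C\sqrt p$, whose probability tends to one. Put $d_b=\langle\xi_0,\xi_b\rangle/(\sigma^4p)$ for $b\ne0$ and $d_0=0$, so that $\|d\|\le C$. Integrating out $\mu$ gives
$$\mathbb E[y_0\mid y_{-0},U,\Xi]=\tanh(\lambda'\langle d,y\rangle),\qquad\lambda'=\frac{\lambda}{1+\lambda n/(\sigma^2p)}.$$

We next replace $y$ by uniform signs, using the decomposition of Bauerschmidt & Bodineau (2019). Given also $\mu$, the $y_b$ are independent with means $m_b=\tanh(\langle\mu,\xi_b\rangle/\sigma^2)$. The conditional density of $\mu$ is proportional to
$$e^{-(p/\lambda+n/\sigma^2)\|\mu\|^2/2}\prod_b\cosh(\langle\mu,\xi_b\rangle/\sigma^2).$$
It is even and $p/(2\lambda)$-strongly log-concave. The Poincaré inequality gives $\mathbb E\langle w,m\rangle^2\le C\lambda\|w\|^2$ for every $w$.

Couple $y_b=\operatorname{sign}(m_b-\omega_b)$ with $y_b'=\operatorname{sign}(-\omega_b)$, for independent uniform $\omega_b$. Then
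$$\mathbb E\langle w,y-y'\rangle^2\le\mathbb E\langle w,m\rangle^2+2\sum_bw_b^2\mathbb E|m_b|\le C\sqrt\lambda\|w\|^2.$$
Apply this to $w=d$ and $w=t$, and use $|\tanh x-x|\le x^2$. Still conditionally on $(U,\Xi)$,
$$\Big|\lambda^{-1}\mathbb E[y_0s_\delta(\langle t,y\rangle)]-\mathbb E[\langle d,y'\rangle s_\delta(\langle t,y'\rangle)]\Big|\le C\lambda^{1/4}+C\min\big(1,\lambda^{1/4}\|t\|/\delta\big).$$

The second expectation and the right side are bounded. When averaging them, we may therefore replace $\Xi$ by $\sigma G$ at a cost $C\lambda$. Under that law, $\mathbb E\|t\|^2\le C$ and $\mathbb E[d_b\mid Z^{\mathsf T}Z]=t_b$ for labelled $b$, while the unlabelled signs average out. Thus
$$\frac{1-2\varrho}\lambda\ge\mathbb E|\langle t,y'\rangle|-\delta-C\lambda^{1/4}/\delta-o(1).$$

On the other hand, $(1-2R^*)/\lambda\le\sqrt{2\alpha q^*/\pi}$, and $q^*\to\eta$ as $\lambda\to0$. In view of (10) and (11), choosing $\delta$ and then $\lambda_0$ small proves (b).

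For (c), repeat the argument with $O=I_p$, evaluating $t$ at $X$. Then $\mathbb E\|v\|^2=J(z)$ for every sample size, and $B$ can be any fixed positive fraction of the labelled points. ∎

## 4 Proof of Proposition 1

*Finiteness.* We use an entropy count, in the spirit of Barbier et al. (2024a). We have $D(OZ)=nD(z)-I(O;OZ)$. Given $U$, each row of $OZ$ has covariance $U^{\mathsf T}U/p+\sigma^2I_n$. Since Gaussians maximize entropy,
$$I(O;OZ)\le I(O;OZ\mid U)\le\frac p2\mathbb E\log\det\Big(I_p+\frac{UU^{\mathsf T}}{\sigma^2p}\Big)\le\frac{p^2}2\log\Big(1+\frac n{\sigma^2p}\Big).$$
For large $\alpha$, this gives $\limsup D(OZ)/p^2>0$. By (1), $\alpha_c<\infty$.

*Positivity.* Let $\alpha$ be below the stated bound. Put $s^2=\sigma^2/2$ and $K=L^2+s^2$. Then $\alpha<1/2$ and
$$\rho=\frac{\sqrt{2\alpha}\,K}{s^2(\sqrt{1-\alpha}-\sqrt\alpha)}<1.$$

Split the Gaussian noise as $Z=W+sG''$, with $W=U+sG'$, and let $V=W-(1-s^2)G'/s$. The columns $w_b,v_b$ are centered Lipschitz functions of Gaussian vectors, and $\mathbb Ev_bw_b^{\mathsf T}=0$. The Gaussian covariance identity (see Chatterjee, 2009) provides matrices $\tau_b$, depending only on the Gaussian variables of sample $b$, such that
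$$\|\tau_b\|_{\rm op}\le K,\qquad\mathbb E[\psi(w_b)\langle w_b,x\rangle]=\mathbb E\langle\nabla\psi(w_b),\tau_bx\rangle\tag{12}$$
for fixed $x$ and smooth $\psi$.

Let $e^\varphi$ be the relative density of $OZ$, and write $J=J(OZ)$. The function $\varphi$ is rotation invariant, with at most quadratic growth. So $f(W)=\mathbb E[\varphi(W+sG'')\mid W]$ is entire and has the form $h(W^{\mathsf T}W)$, with $h$ analytic on positive definite matrices. Integration by parts gives
$$J=\mathbb E\big[\langle\nabla\varphi(Z),Z\rangle-\operatorname{tr}\nabla^2\varphi(Z)\big]=\mathbb E\langle\nabla f(W),V\rangle.$$
Bessel's inequality for the Hermite expansion of $\nabla\varphi(W+sG'')$ in $G''$ gives
$$\mathbb E\|\nabla^mf(W)\|^2\le(m-1)!\,s^{-2(m-1)}J.\tag{13}$$

*Derivatives in the Gram matrix.* Let $\partial_{ab}$ differentiate $h$ in the direction $e_ae_b^{\mathsf T}+e_be_a^{\mathsf T}$, and let $\varsigma$ be the smallest singular value of $W$. Put $P=W(W^{\mathsf T}W)^{-1}$. As $p\ge2n$, there is $P'$ with $W^{\mathsf T}P'=0$ and $P'^{\mathsf T}P'=P^{\mathsf T}P$. By analytic continuation, for small $B$,
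$$f\big(W+(P+\mathrm iP')B\big)=h(W^{\mathsf T}W+B+B^{\mathsf T}).$$
Since $\|P+\mathrm iP'\|_{\rm op}=\sqrt2/\varsigma$, differentiating in $B$ yields
$$\sum_{a_1,b_1,\dots,a_m,b_m}(\partial_{a_1b_1}\cdots\partial_{a_mb_m}h)^2\le(2/\varsigma^2)^m\|\nabla^mf\|^2.\tag{14}$$

Project $W$ away from the columns of $U$. This shows that $\varsigma/s$ dominates the smallest singular value of a $(p-n)\times n$ Gaussian matrix. Its known limit and lower tail (Bai & Yin, 1993; Chen & Dongarra, 2005) give, for fixed $m$,
$$\|\varsigma^{-m}\|_{L^4}\le(1+o(1))\big(s\sqrt p(\sqrt{1-\alpha}-\sqrt\alpha)\big)^{-m}.\tag{15}$$
For large $p$, these bounds also justify the integrations by parts below.

*Expansion along paths.* For a sequence $\pi=(a_0,\dots,a_k)$, set
$$h_\pi=\partial_{a_0a_1}\cdots\partial_{a_{k-1}a_k}h,\qquad v_\pi=\tau_{a_k}\cdots\tau_{a_1}v_{a_0}.$$
Let $S_k=\sum_\pi\mathbb E\langle\nabla_{w_{a_k}}h_\pi,v_\pi\rangle$, summed over sequences of $k+1$ distinct indices. Then $S_0=J$.

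The chain rule gives $\nabla_{w_{a_k}}h_\pi=\sum_bh_{\pi b}w_b$, where $\pi b$ is $\pi$ with $b$ appended. For $b\notin\pi$, the vector $v_\pi$ is independent of sample $b$. By (12),
$$S_{k+1}=\sum_\pi\sum_{b\notin\pi}\mathbb E\,h_{\pi b}\langle w_b,v_\pi\rangle,\qquad S_k-S_{k+1}=\sum_\pi\sum_{b\in\pi}\mathbb E\,h_{\pi b}\langle w_b,v_\pi\rangle.\tag{16}$$

In all cases $\|\langle w_b,v_\pi\rangle\|_{L^4}\le CK^k\sqrt p$, with $C$ independent of $k$. Indeed, conditionally on all samples but $a_0$, this variable is centered, because $\mathbb Ev_{a_0}=0$ and $\mathbb Ev_{a_0}w_{a_0}^{\mathsf T}=0$. The bound then follows from the Gaussian Poincaré inequality in $L^4$.

The second sum in (16) has at most $(k+1)n^{k+1}$ terms. Hölder's inequality and (13)–(15) give
$$|S_k-S_{k+1}|\le C_k\sqrt{pJ}.$$

The first sum, with $m=k+1$, has at most $n^{m+1}$ terms. Each corresponds to a simple directed path with $m$ edges. Such a path is determined by its set of directed edges, and appears in (14) in $m!$ different orders. This factor cancels the factorial in (13), so
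$$|S_m|\le(C+o(1))\rho^mp\sqrt J,$$
with $C$ independent of $m$.

Summing, $\limsup_p\sqrt J/p\le C\rho^m$ for every $m$. Hence $J=o(p^2)$, and $\alpha\le\alpha_c$. ∎
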